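# Optimal Noise for Training Generative Adversarial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the noisy Jensen–Shannon bound of Arjovsky and Bottou can be improved by choosing a better noise. We allow any random corruption of samples in $\mathbb R^d$, $d\ge3$, whose loss has curvature at most $\beta$, where $\beta\ge d$. We ask what Wasserstein distance is certified by a loss of $\delta^2$. Up to absolute constants, the best possible answer is $\delta+\sqrt{d/\beta}\,\delta\log(1/\delta)$. For additive noise there is exactly one more term, $\sqrt{\delta/\beta}$, which does not depend on the dimension. Telling the discriminator the noise level therefore gives a polynomial gain over every additive noise. Section 1 sets up the question, Section 2 proves the lower bounds, and Section 3 constructs noises that attain them.

## 1 Introduction

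A generative adversarial network (GAN) with an optimal discriminator minimizes the Jensen–Shannon divergence between the data distribution $P$ and the generated distribution $Q$ (Goodfellow et al., 2014). Arjovsky & Bottou (2017) showed that this loss is typically stuck at its maximum. Their remedy, also proposed by Sønderby et al. (2017), is to add noise to the inputs of the discriminator. For a centered noise with law $\nu$ and total variance $V$, and noisy supports in a ball of diameter 1, their Theorem 3.3 reads

$$W(P,Q)\le 2V^{1/2}+2\sqrt{JSD(\nu*P\,\|\,\nu*Q)}.\tag{1}$$

The first term asks for little noise, while a smooth loss asks for a lot. This raises three questions.

- At a given smoothness of the loss, how much can a better noise improve (1)?
- Can a general random augmentation do better than additive noise?
- How much of the dependence on the dimension is unavoidable?

To state them precisely, let $W$ be the transport distance with cost $\min(|x-y|,1)$. On the ball $\mathbb B=\{|x|\le1/2\}$ this is the usual Wasserstein distance, and with this cost (1) holds without any assumption on supports.

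A **channel** is a Markov kernel $K$ from $\mathbb R^d$ to a standard Borel space. The discriminator sees a sample of $K_x$ in place of $x$, and we write $KP=\int K_x\,dP(x)$. The channel is **additive** if $K_x$ is the law of $x+\epsilon$ for a fixed noise $\epsilon$. It is **$\beta$-smooth** if

$$JSD(K_x\|K_{x'})\le\beta|x-x'|^2\qquad\text{for all }x,x'.$$

This is necessary for the loss to have a $2\beta$-Lipschitz gradient, even when the data and the generator are point masses. See Mescheder et al. (2018) for that example, and Chu et al. (2020) for the role of smoothness in GAN training. The best guarantee that $K$ offers is

$$\omega_K(\delta)=\sup\{W(P,Q):JSD(KP\|KQ)\le\delta^2\}.$$

Isotropic Gaussian noise has $\beta\asymp d/V$, so (1) gives $\omega_K(\delta)\lesssim\delta+\sqrt{d/\beta}$. Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide **absolute** constants only.

Our main result answers all three questions. For every $d\ge3$, $\beta\ge d$ and $0<\delta\le1/2$,

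$$\inf_{K\ \beta\text{-smooth}}\omega_K(\delta)\ \asymp\ \delta+\sqrt{\frac d\beta}\,\delta\log\frac1\delta,\tag{2}$$

$$\inf_{K\ \beta\text{-smooth, additive}}\omega_K(\delta)\ \asymp\ \delta+\sqrt{\frac d\beta}\,\delta\log\frac1\delta+\sqrt{\frac\delta\beta}.\tag{3}$$

The range $\beta\ge d$ corresponds to $V\lesssim1$, where (1) is informative. In words, the noise term in (1) can be multiplied by $\delta\log(1/\delta)$, and by nothing of smaller order.

Several corruptions have been proposed since 2017. They include learned noises (Jenni & Favaro, 2019; Zhang et al., 2020), random augmentations (Karras et al., 2020), and Gaussian noise whose random level is shown to the discriminator (Wang et al., 2023). The guarantees there are mainly qualitative, for instance that zero loss forces $P=Q$. The channel attaining (2) is of the kind introduced by Wang et al., with particular weights.

Quantitative bounds for a given noise are known in statistics as inversion inequalities (Nguyen, 2013; Gao & van der Vaart, 2016; Rousseau & Scricciolo, 2024). Gaussian noise allows only logarithmic rates (Dedecker & Michel, 2013). The closest bound to (3) is due to Bariletto et al. (2026), who prove $W^2\le C\|\nu*P-\nu*Q\|_1$ for multivariate Laplace noise, with $C$ depending on the dimension. That noise has infinite Fisher information when $d\ge3$, so it is not $\beta$-smooth for any $\beta$. We obtain the rate $\sqrt\delta$ with a smooth noise and a dimension-free coefficient, and we show that no smooth additive noise improves any term of (3). We know of no earlier lower bound of this kind that covers all noises.

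The logarithm in (2) is related to the distortion of embeddings of transport distances into $L^1$ (Khot & Naor, 2006; Naor & Schechtman, 2007; Gartland & Ostrovskii, 2026; Gartland et al., 2026). From that work we take the strategy of testing a Lipschitz map against random measures at many scales. Those theorems apply to total variation, which can be far smaller than $\sqrt{JSD}$, so we need a different multiscale inequality.

## 2 Sources of error

We first collect some standard facts. By Kantorovich duality, $W(P,Q)$ is the supremum of $\int f\,d(P-Q)$ over 1-Lipschitz $f$ with $|f|\le1/2$. For densities $p,q$, put

$$H^2=\int(\sqrt p-\sqrt q)^2,\qquad TD=\int\frac{(p-q)^2}{p+q},\qquad\chi^2(q\|p)=\int\frac{(p-q)^2}{p}.$$

Then (see Appendix B)

$$\tfrac14H^2\le\tfrac14TD\le JSD\le\tfrac12TD\le H^2,\qquad TD\le\chi^2,\qquad\|p-q\|_1^2\le8\,JSD.\tag{4}$$

**Definition 2.1.** A pair $(P,Q)$ is **$\delta$-hidden** by $K$ if $\frac12P\le Q\le\frac32P$ and $\chi^2(KQ\|KP)\le\delta^2$.

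By (4), such a pair satisfies $\omega_K(\delta)\ge W(P,Q)$. In this section we always assume $d\ge3$, $\beta\ge d$ and $0<\delta\le1/2$.

### 2.1 The error that no channel avoids

A smooth channel has to share its sensitivity among all scales, whereas transport costs at different scales add up. We will exploit this with a Cantor set that hides a small discrepancy at each level.

The building block is a pair of separated measures with many equal moments. Moment matching is a classical device in lower bounds (Lepski et al., 1999). Matching a number of moments proportional to the dimension is what will give the factor $\sqrt d$.

**Lemma 1.** *For every $n\ge1$ there are a finite set $S\subset[0,1]^n$ with pairwise distances at least $\sqrt n/40$, a random point $Z\in S$, and a function $b:S\to\{\pm1\}$, such that $\mathbb E[b(Z)\pi(Z)]=0$ for every polynomial $\pi$ of degree at most $2n$.*

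*Proof.* See Appendix A. ∎

In particular $b(Z)$ is a fair sign. The next lemma bounds, summed over all scales, how well a Lipschitz family of square-root densities can detect this sign.

**Lemma 2.** *Let $\kappa$ be a probability measure, and let $\psi:\mathbb R^n\to L^2(\kappa)$ be $\Lambda$-Lipschitz and $2\pi$-periodic in each coordinate. With $Z,b$ as in Lemma 1, define elements of $L^2(\kappa)$ pointwise by*

$$\psi_\pm(u,a)=\Big(\mathbb E\big[\,|\psi(u+aZ)|^2\ \big|\ b(Z)=\pm1\big]\Big)^{1/2}.$$

*If $U$ is uniform on $[0,2\pi]^n$ and $a_j=81^{-j}$, then*

$$\sum_{j\ge1}a_j^{-2}\,\mathbb E\|\psi_+(U,a_j)-\psi_-(U,a_j)\|_{L^2(\kappa)}^2\le89\Lambda^2.$$

*Proof.* See Appendix A. ∎

**Theorem 2.1 (Lower bound for every channel).** *Every $\beta$-smooth channel has a $\delta$-hidden pair $(P,Q)$, finitely supported in $\mathbb B$, with*

$$W(P,Q)\gtrsim\delta+\sqrt{d/\beta}\;\delta\log(1/\delta).$$

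*Proof.* It suffices to obtain each term separately. For the first, take two antipodal points of $\mathbb B$, with masses $\frac12,\frac12$ under $P$ and $\frac{1+\delta}2,\frac{1-\delta}2$ under $Q$. Then $W=\delta/2$, and the pair is $\delta$-hidden by data processing. This settles the case $\delta>1/81$, so assume $\delta\le1/81$.

*The construction.* Let $n=\lfloor d/2\rfloor\ge d/3$, and define $\Phi:\mathbb R^n\to\mathbb B$ by

$$\Phi(u)=\frac1{2\sqrt n}(\cos u_1,\sin u_1,\dots,\cos u_n,\sin u_n),$$

with a final zero if $d$ is odd. Then $|\Phi(u)-\Phi(u')|\le|u-u'|/(2\sqrt n)$. If $\|u-u'\|_\infty\le\pi$, we also have $|\Phi(u)-\Phi(u')|\ge|u-u'|/(\pi\sqrt n)$.

Put $N=\lfloor\log_{81}(1/\delta)\rfloor$ and $\eta=\frac{\delta}{17}\sqrt{d/\beta}$. Let $Z_1,\dots,Z_N$ be independent copies of $Z$. For $u\in\mathbb R^n$ and $s\in\{\pm1\}^N$, set

$$X=\Phi\Big(u+\sum_{j=1}^Na_jZ_j\Big),\qquad h=\sum_{j=1}^N\frac{\eta s_j}{a_j}\,b(Z_j),\qquad f=\sum_{j=1}^Ns_ja_j\,b(Z_j).$$

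Suppose two strings in $S^N$ first differ at position $j$. Since $\sum_{i>j}a_i\le a_j/80$, the corresponding values of $X$ are at distance at least

$$\frac1{\pi\sqrt n}\Big(\frac{a_j\sqrt n}{40}-\frac{a_j\sqrt n}{80}\Big)=\frac{a_j}{80\pi}.$$

Hence $h$ and $f$ are functions of $X$. We have $\mathbb Eh=0$ and $|h|\le\frac{81}{80}81^N\eta\le\frac12$. Let $P$ be the law of $X$, and let $Q=(1+h)P$.

*The transport cost.* On the two strings above, the values of $f$ differ by at most $3a_j$. Thus $f$ is $240\pi$-Lipschitz on the support of $P$. For every $u$ and $s$,

$$W(P,Q)\ge\frac{\mathbb E[fh]}{240\pi}=\frac{N\eta}{240\pi}\gtrsim\sqrt{d/\beta}\;\delta\log(1/\delta).$$

*The divergence.* The map $x\mapsto K_x$ is continuous in total variation. So $\kappa=\sum_{i\ge1}2^{-i}K_{x_i}$, for a dense sequence $(x_i)$, dominates every $K_x$. Let $\psi(u)=(dK_{\Phi(u)}/d\kappa)^{1/2}$. By (4), $\psi$ is $\Lambda$-Lipschitz with $\Lambda^2=\beta/n$.

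Let $Y\sim K_X$. Then $\chi^2(KQ\|KP)=\mathbb E\big[\mathbb E[h\mid Y]^2\big]$. The joint law of $Z_1,\dots,Z_N,Y$ does not depend on $s$, so averaging over uniform signs removes the cross terms. By Jensen's inequality,

$$\mathbb E_s\,\chi^2(KQ\|KP)=\sum_j\frac{\eta^2}{a_j^2}\,\mathbb E\big[\mathbb E[b(Z_j)\mid Y]^2\big]\le\sum_j\frac{\eta^2}{a_j^2}\,\mathbb E\big[\mathbb E[b(Z_j)\mid Y,(Z_i)_{i\ne j}]^2\big].$$

Fix $(Z_i)_{i\ne j}$ and put $u^{(j)}=u+\sum_{i\ne j}a_iZ_i$. Given also $b(Z_j)=\pm1$, the density of $Y$ is $p_\pm=\psi_\pm(u^{(j)},a_j)^2$. The squared posterior mean of $b(Z_j)$ therefore has conditional expectation

$$\int\Big(\frac{p_+-p_-}{p_++p_-}\Big)^2\,\frac{p_++p_-}2\,d\kappa\le\|\psi_+(u^{(j)},a_j)-\psi_-(u^{(j)},a_j)\|^2,$$

again by (4). Now take $u$ uniform modulo $2\pi$, so that each $u^{(j)}$ is uniform too. Lemma 2 gives

$$\mathbb E_{u,s}\,\chi^2(KQ\|KP)\le89\eta^2\beta/n\le267\eta^2\beta/d\le\delta^2.$$

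Some choice of $u$ and $s$ thus gives a $\delta$-hidden pair. ∎

### 2.2 The extra error of additive noise

Additive noise has a second weakness. Informally, a $\beta$-smooth channel can use a small standard deviation $r$ only with probability about $\beta r^2$. If the discriminator is told when this happens, these samples can contribute $\beta r^2$ to the loss. Otherwise they can be masked by the other samples, and they contribute only $(\beta r^2)^2$. The next proof makes this rigorous for an arbitrary noise, by building the mask from the noise itself.

**Theorem 2.2 (Lower bound for every additive noise).** *If the additive channel with noise law $\nu$ is $\beta$-smooth, then it has a $\delta$-hidden pair $(P,Q)$, supported in the support of $\nu$, with*

$$W(P,Q)\gtrsim\sqrt{\delta/\beta}.$$

*Proof.* Translation of $\nu$ is continuous in total variation, so $\nu$ has a density, which we also call $\nu$. By (4), $\psi=\sqrt\nu$ satisfies $\|\psi(\cdot+v)-\psi\|_2^2\le4\beta|v|^2$. Hence $\psi\in H^1(\mathbb R^d)$, and $\|\partial_v\psi\|_2^2\le4\beta$ for every unit vector $v$.

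Write $x=(x',x'')\in\mathbb R^3\times\mathbb R^{d-3}$. Let $\gamma=|\nabla_{x'}\psi|^2$ and $\Gamma=\int\gamma\in(0,12\beta]$. For $\xi\in\mathbb R^3$, put

$$g_\xi(y)=\int e^{i\xi\cdot x'}\nu(x)\,\nu(y-x)\,dx.$$

Let $R=C\sqrt{\beta/\delta}$ for a large absolute constant $C\ge4$, and let $\xi$ be uniform on $\{R\le|\xi|\le2R\}$.

For real $F\in H^1(\mathbb R^3)$, the Hausdorff–Young, Hölder and Sobolev inequalities give

$$\big\|\,|\xi|\,\widehat{F^2}\,\big\|_3\lesssim\|F\nabla F\|_{3/2}\le\|F\|_6\|\nabla F\|_2\lesssim\|\nabla F\|_2^2.$$

The shell has volume $\asymp R^3$, so

$$\big(\mathbb E_\xi|\widehat{F^2}(\xi)|^2\big)^{1/2}\le\big(\mathbb E_\xi|\widehat{F^2}(\xi)|^3\big)^{1/3}\lesssim R^{-2}\|\nabla F\|_2^2.$$

Apply this to $F(x')=\psi(x)\psi(y-x)$, which lies in $H^1(\mathbb R^3)$ for almost every $(x'',y)$. It satisfies $|\nabla F|^2\le2\gamma(x)\nu(y-x)+2\nu(x)\gamma(y-x)$. Minkowski's inequality in $x''$ gives, for almost every $y$,

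$$\big(\mathbb E_\xi|g_\xi(y)|^2\big)^{1/2}\lesssim R^{-2}(\gamma*\nu)(y).$$

We can therefore fix a $\xi$ in the shell with $\int|g_\xi|^2/(\gamma*\nu)\lesssim\Gamma R^{-4}$, where $0/0=0$.

Choose a phase $\theta$ so that $s(x)=\sin(\xi\cdot x'+\theta)$ has mean zero under $\nu$. Define

$$P=\frac\nu2+\frac\gamma{2\Gamma},\qquad Q=P+\frac{s\nu}4.$$

These are probability densities supported in the support of $\nu$, and $|Q-P|\le P/2$. Moreover,

$$\chi^2(\nu*Q\,\|\,\nu*P)\le\frac\Gamma8\int\frac{|g_\xi|^2}{\gamma*\nu}\lesssim\frac{\beta^2}{R^4}=\frac{\delta^2}{C^4}.$$

The pair is thus $\delta$-hidden if $C$ is large enough.

Finally, $\|\partial_v\nu\|_1\le2\|\partial_v\psi\|_2\le4\sqrt\beta$ for unit $v$, so $|\hat\nu(2\xi,0)|\le2\sqrt\beta/R\le1/2$. The function $s/|\xi|$ is 1-Lipschitz and bounded by $1/2$. Therefore

$$W(P,Q)\ge\frac{\int s^2\nu}{4|\xi|}\ge\frac{1-|\hat\nu(2\xi,0)|}{8|\xi|}\ge\frac1{32R}.\qquad∎$$

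## 3 Towards optimal noises

We now attain both lower bounds. From here on $Z\sim\mathcal N(0,I)$, and $T_t$ is convolution with $\mathcal N(0,tI)$. We use two elementary facts. If $f$ is 1-Lipschitz, then $|f-T_tf|\le\sqrt{dt}$. Also, by (4) and the formula for the Hellinger distance between Gaussians,

$$JSD\big(\mathcal N(x,tI)\,\|\,\mathcal N(x',tI)\big)\le|x-x'|^2/(4t).\tag{5}$$

### 3.1 Revealing the noise level

For general channels, the usual multiscale bound on transport cost suffices (Indyk & Thaper, 2003; Leeb & Coifman, 2016). We only have to divide the allowed curvature evenly among the scales.

**Theorem 3.1.** *Let $N\ge1$ and $t_j=4^{-j}/\beta$. Put $w_j=4^{-j}/N$ for $1\le j\le N$, and $w_0=1-\sum_{j\ge1}w_j$. Let $K$ draw $j$ with probability $w_j$ and output $(j,\,x+\sqrt{t_j}Z)$. Then $K$ is $\beta$-smooth, and for all $P,Q$,*

$$W(P,Q)\lesssim2^{-N}\sqrt{d/\beta}+\big(1+N\sqrt{d/\beta}\big)\sqrt{JSD(KP\|KQ)}.$$

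*Proof.* Since $j$ is revealed, $JSD(KP\|KQ)=\sum_jw_j\,JSD(T_{t_j}P\|T_{t_j}Q)$. Smoothness follows from (5) and $\sum_jw_j/t_j\le2\beta$.

Let $e_j=\|T_{t_j}(P-Q)\|_1$. By (4), $\sum_jw_je_j^2\le8\,JSD(KP\|KQ)$. Decompose a test function as

$$f=(f-T_{t_N}f)+\sum_{j=1}^NT_{t_j}(f-T_{3t_j}f)+T_{t_0}f.$$

This gives $W(P,Q)\le2\sqrt{dt_N}+\sum_{j\ge1}\sqrt{3dt_j}\,e_j+e_0/2$. We conclude by Cauchy–Schwarz, since $\sum_{j\ge1}t_j/w_j=N^2/\beta$ and $w_0\ge2/3$. ∎

Taking $N=\lceil\log_2(1/\delta)\rceil$ and using Theorem 2.1 proves (2).

### 3.2 Keeping the noise additive

**Theorem 3.2.** *For every $d\ge1$, $\beta>0$ and $0<\delta\le1/2$, there is a scale mixture of centered Gaussians whose additive channel is $\beta$-smooth and satisfies*

$$\omega_K(\delta)\lesssim\delta+\sqrt{d/\beta}\;\delta\log(1/\delta)+\sqrt{\delta/\beta}.$$

There are two difficulties. The first is to keep the dimension out of the last term. For this we use an interpolation inequality in which the dimension enters only through the Fisher information $I(m)=\int|\nabla m|^2/m$ of a reference density. Its proof adapts the truncation method of Boccardo & Gallouët (1989).

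**Lemma 3.** *Let $m$ be a positive smooth probability density on $\mathbb R^d$ with $I(m)<\infty$. Let $G$ be smooth, with $G$, $\nabla G$ and $\Delta G$ integrable. If $\|G\|_1\le l$ and $\int G^2/m\le h^2$, where $0<l\le h$, then*

$$\|\nabla G\|_1^2\le12\,l\log(eh/l)\,\|\Delta G\|_1+3h^2I(m).$$

*Proof.* See Appendix A. ∎

The second difficulty is to keep logarithms out of the last term. A slightly smoothed Laplace noise spreads its Fisher information evenly over about $\log(1/\delta)$ scales. We will modify it so that a constant share goes to the scale $\sqrt{\delta/\beta}$ found in Theorem 2.2.

We describe convolutions by their Fourier multipliers, written as functions of $\lambda=|\xi|^2/2$. Thus $\lambda$ acts as $-\Delta/2$, and $e^{-t\lambda}$ acts as $T_t$. Let $\|M\|$ be the total variation norm of the measure with multiplier $M$. This norm is submultiplicative. Call $M$ a **Gaussian mixture** if $M=\mathbb Ee^{-\sigma^2\lambda}$ for a random $\sigma\ge0$. Gaussian mixtures have norm 1 and are closed under products. Put $R_a=(1+a\lambda)^{-1}$, so that $1-R_a=a\lambda R_a$.

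**Lemma 4.** *For $0<a\le a'$, the multipliers $R_a^{1/3}$ and $(R_{a'}/R_a)^{1/3}$ are Gaussian mixtures, and*

$$\|(R_a/R_{a'})^{1/3}\|\le2(a'/a)^{1/3},\qquad\|(1-R_a)^{1/3}\|\le2.$$

*Proof.* See Appendix A. ∎

*Proof of Theorem 3.2.* Since $W\le1$, we may assume $\delta\le e^{-2}$. Choose an integer $N\ge1$ so that $L=2^N$ satisfies $L\le\log(1/\delta)<2L$. For $|j|\le N$, let $a_j=8^j\delta$ and $\rho_j=R_{a_j}$. Also set $\rho_{N+1}=0$ and $\rho_{-N-1}=1$. Note that $a_N=\delta L^3\le L$.

*Step 1: the noise.* Define

$$E_+=(\rho_N/\rho_0)^{1/3},\qquad E_-=(\rho_{-N}/\rho_0)^{1/3},\qquad E=E_+E_-,\qquad\hat\nu=e^{-\delta^2\lambda}R_L/E.$$

We can factor

$$R_L/E=R_L^{2/3}\,(R_L/\rho_N)^{1/3}\,(\rho_0/\rho_{-N})^{1/3}\,\rho_0^{1/3}.$$

By Lemma 4, $\nu$ is therefore the law of $\sigma Z$ for a random $\sigma\ge\delta$ independent of $Z$. With $x=\delta\lambda$,

$$\frac1E=\Big(\frac{(1+L^3x)(1+L^{-3}x)}{(1+x)^2}\Big)^{1/3}\le1+L\min(x,1/x)^{1/3}.$$

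Since $R_L\le\min(1,1/(L\lambda))$, it follows that

$$\mathbb E\sigma^{-2}=\int_0^\infty\hat\nu\,d\lambda\le\frac{2+\log(L/\delta^2)}L+\int_0^\infty\min(x,1/x)^{1/3}\frac{dx}x\le13.$$

By convexity, $I(\nu)\le13d$. By (5) and the joint convexity of $JSD$, the noise $2\sigma Z/\sqrt\beta$ is $\beta$-smooth. This is the noise of the theorem.

Dilate space by $\sqrt\beta/2$. It now suffices to show that, if $JSD(\nu*P\|\nu*Q)\le\delta^2$ and $f$ is 1-Lipschitz with $|f|\le\sqrt\beta$, then

$$\int f\,d(P-Q)\lesssim\sqrt\beta\,\delta+\sqrt d\,L\delta+\sqrt\delta.\tag{6}$$

*Step 2: multiplier bounds.* For $|j|\le N$, Lemma 4 gives $\|(\rho_j/\rho_0)^{1/3}\|\le2\cdot2^{\max(-j,0)}$. Cubing both sides verifies the identities

$$LE_+(1-\rho_j)^{1/3}=2^j(1-\rho_N)^{1/3}(\rho_j/\rho_0)^{1/3},\qquad E_-\rho_j^{1/3}=\rho_{-N}^{1/3}(\rho_j/\rho_0)^{1/3}.$$

Multiplying them by $(1-\rho_j)^{2/3}$ and $\rho_j^{2/3}$ respectively, we obtain

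$$\|LE_+(1-\rho_j)\|\lesssim2^{\max(j,0)},\qquad\|E_-\rho_j\|\lesssim2^{\max(-j,0)}.$$

The first bound also holds for $j=N+1$, because $\|E_+\|=1$. The second also holds for $j=-N-1$, because $\|E_-\|\le2L$.

For $-N-1\le j\le N$, let $D_j=\rho_j-\rho_{j+1}$. Then $D_j=c_j\rho_j(1-\rho_{j+1})$, where $c_j=1$ at the two ends and $c_j=7/8$ otherwise. Hence

$$\|LED_j\|\lesssim2^{|j|}.\tag{7}$$

Since $\sum_jD_j=1$ and $L=2^N$, summing (7) gives $\|E\|\lesssim1$.

*Step 3: reduction to a gradient bound.* Put

$$F=T_{\delta^2}(P-Q),\qquad g=\nu*(P-Q),\qquad G=LR_LF=LEg.$$

These functions are smooth, with all derivatives integrable. We have $\|F\|_1\le2$, and $\|g\|_1\lesssim\delta$ by (4). Also $F=R_LF+\lambda G=Eg-\frac12\Delta G$. Integrating by parts,

$$\int f\,d(P-Q)\le2\sqrt d\,\delta+\int fF\lesssim\sqrt d\,\delta+\sqrt\beta\,\delta+\|\nabla G\|_1.\tag{8}$$

*Step 4: one scale at a time.* Let $m_0=\nu*(P+Q)/2$. By (4), $\int g^2/m_0\le8\delta^2$. If $M$ is the multiplier of a nonzero finite signed measure $\mu$, let $m=|\mu|*m_0/\|M\|$. This is a positive smooth probability density. By Cauchy–Schwarz and the convexity of Fisher information,

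$$\int\frac{(Mg)^2}m\le8\|M\|^2\delta^2,\qquad I(m)\le13d.\tag{9}$$

Write $G=\sum_{j=-N-1}^NG_j$, where

$$G_j=(\rho_j^2-\rho_{j+1}^2)G=(\rho_j+\rho_{j+1})\,LED_j\,g.$$

By (7) and (9), Lemma 3 applies to $G_j$ with $h=C2^{|j|}\delta$ and $I(m)\le13d$, for a large absolute constant $C$. It remains to choose $l$ and bound $\|\Delta G_j\|_1$.

If $j\ge0$, take $l=h$, which is allowed by Cauchy–Schwarz. Since $\|\lambda(\rho_j+\rho_{j+1})\|\le4/a_j$, (7) gives $\|\Delta G_j\|_1\lesssim2^j\delta/a_j=4^{-j}$. Thus

$$\|\nabla G_j\|_1\lesssim2^{-j/2}\sqrt\delta+2^j\sqrt d\,\delta.$$

If $j<0$, use $\|\lambda G\|_1=\|(1-R_L)F\|_1\le4$. This gives $\|\Delta G_j\|_1\lesssim1$. It also gives $\|G_j\|_1\lesssim8^j\delta$, because $D_j=c_ja_{j+1}\rho_j\rho_{j+1}\lambda$. So we may take $l=C8^j\delta$, for which $h/l=16^{|j|}$. Thus

$$\|\nabla G_j\|_1\lesssim\big(|j|\,8^{-|j|}\big)^{1/2}\sqrt\delta+2^{|j|}\sqrt d\,\delta.$$

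Summing over $j$ gives $\|\nabla G\|_1\lesssim\sqrt\delta+\sqrt d\,L\delta$. Together with (8), this proves (6). ∎

Theorems 2.1, 2.2 and 3.2 prove (3).

Even without noise, a loss of $\delta^2$ certifies only a distance of order $\delta$. We can now say how smooth the loss can be made while keeping that guarantee.

**Corollary 3.1.** *Fix a sufficiently large absolute constant $C_0$. For $d\ge3$ and $\delta$ below an absolute constant, the infimum of those $\beta$ for which some $\beta$-smooth channel has $\omega_K(\delta)\le C_0\delta$ is*

$$\asymp d\log^2\frac1\delta\quad\text{for general channels},\qquad\asymp d\log^2\frac1\delta+\frac1\delta\quad\text{for additive channels}.$$

*Proof.* These values suffice by (2) and (3). Conversely, a $\beta$-smooth channel is $\max(\beta,d)$-smooth, so (2) and (3) give the stated lower bounds for $\max(\beta,d)$. For small $\delta$ those bounds exceed $d$, so they hold for $\beta$. ∎

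For comparison, obtaining the same guarantee from (1) with Gaussian noise takes $\beta\gtrsim d/\delta^2$.

## References

M. Arjovsky and L. Bottou. Towards principled methods for training generative adversarial networks. *ICLR*, 2017.

N. Bariletto, D. Le, A. Rinaldo and N. Ho. Convergence rates for latent mixing measures in infinite homoscedastic location-scale mixture models. arXiv:2605.06845, 2026.

L. Boccardo and T. Gallouët. Non-linear elliptic and parabolic equations involving measure data. *J. Funct. Anal.*, 1989.

C. Chu, K. Minami and K. Fukumizu. Smoothness and stability in GANs. *ICLR*, 2020.

J. Dedecker and B. Michel. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *J. Multivariate Anal.*, 2013.

D. Endres and J. Schindelin. A new metric for probability distributions. *IEEE Trans. Inf. Theory*, 2003.

F. Gao and A. van der Vaart. Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures. *Electron. J. Stat.*, 2016.

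C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

C. Gartland, M. Ostrovskii, Y. Rabani and R. Young. $L_1$-distortion of earth mover distances and transportation cost spaces on high dimensional grids. arXiv:2602.19434, 2026.

I. Goodfellow et al. Generative adversarial nets. *NIPS*, 2014.

P. Indyk and N. Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.

S. Jenni and P. Favaro. On stabilizing generative adversarial training with noise. *CVPR*, 2019.

T. Karras et al. Training generative adversarial networks with limited data. *NeurIPS*, 2020.

S. Khot and A. Naor. Nonembeddability theorems via Fourier analysis. *Math. Ann.*, 2006.

W. Leeb and R. Coifman. Hölder–Lipschitz norms and their duals on spaces with semigroups, with applications to earth mover's distance. *J. Fourier Anal. Appl.*, 2016.

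O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

L. Mescheder, A. Geiger and S. Nowozin. Which training methods for GANs do actually converge? *ICML*, 2018.

A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM J. Comput.*, 2007.

X. Nguyen. Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.*, 2013.

J. Rousseau and C. Scricciolo. Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.*, 2024.

C. K. Sønderby, J. Caballero, L. Theis, W. Shi and F. Huszár. Amortised MAP inference for image super-resolution. *ICLR*, 2017.

Z. Wang, H. Zheng, P. He, W. Chen and M. Zhou. Diffusion-GAN: Training GANs with diffusion. *ICLR*, 2023.

M. Zhang, P. Hayes, T. Bird, R. Habib and D. Barber. Spread divergence. *ICML*, 2020.

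## Appendix A: Proofs of the lemmas

*Proof of Lemma 1.* Let $S$ be a maximal subset of $[0,1]^n$ with pairwise distances at least $r=\sqrt n/40$. The balls of radius $r$ around its points cover the cube. Each has volume at most $(2\pi er^2/n)^{n/2}<9^{-n}$, so $|S|>9^n$.

The polynomials of degree at most $2n$ form a space of dimension $\binom{3n}n\le8^n$. Hence some nonzero $w:S\to\mathbb R$ satisfies $\sum_zw(z)\pi(z)=0$ for all of them. Let $Z$ have law proportional to $|w|$, and let $b$ be the sign of $w$, with $b=1$ where $w=0$. ∎

*Proof of Lemma 2.* Let $\hat\psi(k)$, $k\in\mathbb Z^n$, be the Fourier coefficients of $\psi$, with values in complex $L^2(\kappa)$. Parseval's identity for the difference quotients in each coordinate, followed by Fatou's lemma, gives

$$\sum_k|k|^2\|\hat\psi(k)\|^2\le n\Lambda^2.$$

Write $t_k=e|k|/\sqrt n$ and fix $a>0$. We approximate $\psi(u+az)$ by

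$$\pi_u(z)=\sum_{k:\ at_k\le1}\hat\psi(k)\,e^{ik\cdot u}\sum_{l=0}^n\frac{(ia\,k\cdot z)^l}{l!}.$$

For $z\in[0,1]^n$ and $at_k\le1$, the inner sum differs from $e^{iak\cdot z}$ by at most

$$\frac{(a|k|\sqrt n)^{n+1}}{(n+1)!}\le(at_k)^{n+1}\le(at_k)^2.$$

By Parseval's identity, for every $z\in S$,

$$\mathbb E_U\|\psi(U+az)-\pi_U(z)\|^2\le\sum_k\|\hat\psi(k)\|^2\min\{1,(at_k)^4\}.\tag{10}$$

Fix $u$ and a point $y$ of the space carrying $\kappa$. Then $z\mapsto|\pi_u(z)(y)|^2$ is a polynomial of degree at most $2n$. By Lemma 1, it has the same mean under the two conditional laws $\mu_\pm$ of $Z$ given $b(Z)=\pm1$. Put $r(z)=\psi(u+az)(y)-\pi_u(z)(y)$. The triangle inequality gives

$$|\psi_+(u,a)(y)-\psi_-(u,a)(y)|^2\le\big(\|r\|_{L^2(\mu_+)}+\|r\|_{L^2(\mu_-)}\big)^2\le4\,\mathbb E|r(Z)|^2.$$

Integrate over $y$, average over $u$, and apply (10). For every $t>0$,

$$\sum_{j\ge1}a_j^{-2}\min\{1,(a_jt)^4\}=t^2\sum_{j\ge1}\min\{(a_jt)^{-2},(a_jt)^2\}\le3t^2.$$

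The sum in the lemma is therefore at most $12\sum_kt_k^2\|\hat\psi(k)\|^2\le12e^2\Lambda^2\le89\Lambda^2$. ∎

*Proof of Lemma 3.* Set

$$u=G/m,\qquad w(t)=1+\frac{|t|}l+\frac{t^2}{h^2},\qquad\varphi(t)=\int_0^t\frac{ds}{w(s)}.$$

The hypotheses give $\int w(u)\,m\le3$. Splitting the integral defining $\varphi$ at $l$ and $h^2/l$ gives $\|\varphi\|_\infty\le2l\log(eh/l)$. Since $u^2/w(u)\le h^2$, we have pointwise

$$\nabla[\varphi(u)]\cdot\nabla G=\frac{|\nabla G|^2-u\,\nabla m\cdot\nabla G}{m\,w(u)}\ge\frac{|\nabla G|^2}{2m\,w(u)}-\frac{h^2|\nabla m|^2}{2m}.$$

Multiply by $\zeta(x/r)$, where $0\le\zeta\le1$ is smooth, compactly supported and equal to 1 near the origin, and integrate by parts. The term containing $\nabla\zeta$ tends to zero as $r\to\infty$, because $\varphi$ is bounded and $\nabla G$ is integrable. By Fatou's lemma,

$$\int\frac{|\nabla G|^2}{m\,w(u)}\le2\|\varphi\|_\infty\|\Delta G\|_1+h^2I(m).$$

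By Cauchy–Schwarz, $\|\nabla G\|_1^2$ is at most three times the left side. ∎

*Proof of Lemma 4.* The function $R_a^{1/3}$ is the Laplace transform of a gamma law, so it is a Gaussian mixture. Next,

$$R_a/R_{a'}=\frac{a'}a\Big(1-\big(1-\tfrac a{a'}\big)R_a\Big).$$

The power series of $(1-x)^{-1/3}$ has positive coefficients. Hence $(R_{a'}/R_a)^{1/3}$ is a nonnegative combination of powers of $R_a$, and setting $\lambda=0$ shows that the weights sum to 1. The coefficients of $(1-x)^{1/3}$ have absolute sum 2, which gives both norm bounds. ∎

## Appendix B: Further remarks

- **The inequalities (4).** With $m=(p+q)/2$ and $u=(p-q)/(p+q)$, we have $TD=2\int mu^2$ and $JSD=\int m\sum_{k\ge1}\frac{u^{2k}}{2k(2k-1)}$. The series lies between $u^2/2$ and $u^2\log2$. Also $p+q\le(\sqrt p+\sqrt q)^2\le2(p+q)$, so $H^2\le TD\le2H^2$. Cauchy–Schwarz gives $\|p-q\|_1^2\le2\,TD$.

- **Smoothness for general generators.** Suppose $\mathbb E|g_\theta(z)-g_{\theta'}(z)|^2\le M^2|\theta-\theta'|^2$, and let $J(\theta)$ be the loss under a $\beta$-smooth channel. Since $JSD$ is jointly convex and its square root is a metric (Endres & Schindelin, 2003), $\sqrt J$ is $M\sqrt\beta$-Lipschitz. Thus $|\nabla J|\le2M\sqrt{\beta J}$ wherever the gradient exists, and $J(\theta)\le\beta M^2|\theta-\theta^*|^2$ whenever $J(\theta^*)=0$. This is the sense in which $\beta$ bounds the curvature.

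- **Other losses.** The pairs of Section 2 have likelihood ratio in $[1/2,3/2]$, and every channel preserves this. The lower bounds therefore extend to every $f$-divergence with $f\in C^2$, with constants depending on $f$. This includes $KL-2\,JSD$, which Arjovsky & Bottou associate with the $-\log D$ update.

- **Supports.** The supremum defining $\omega_K$ is over all distributions on $\mathbb R^d$. Equation (2) is unchanged if they are restricted to $\mathbb B$. The lower bound in (3) also survives this restriction when the noise is supported in $\mathbb B$. Some condition on the noise is needed there, since for data known to be bounded, an additive noise can reveal its level through a very long translation. The noise of Theorem 3.2 has unbounded support.

- **Scope.** The optimal channels depend on the target $\delta$, as an annealing schedule does, and the lower bounds allow this dependence. All results concern the population loss with an optimal discriminator. They make no claim about finite samples or the convergence of training.
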